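\documentclass[letterpaper,11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\operatorname{\mathbf{E}}}
\newcommand{\Var}{\operatorname{\mathbf{Var}}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\rprep}{r_{\textnormal{prep}}}
\newcommand{\rmeas}{r_{\textnormal{meas}}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
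\newcommand{\bk}{\boldsymbol{k}}

\title{SPAM-Tolerant Pauli Error Estimation by Extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning the error rates of a Pauli channel is a basic step in characterizing a quantum device. O'Donnell and Sharma~\cite{OS25} showed that $\exp(O(n^{1/3}))$ unentangled experiments suffice for $n$ qubits, even under heavy depolarizing state preparation and measurement (SPAM) errors. Their algorithm solves a linear program, and its analysis rests on an extension of a complex-analytic theorem of Borwein and Erd\'elyi. We give a short, self-contained proof of their theorem, using a closed-form estimator. A second-moment computation shows that a generating function of the error rates is cheap to estimate at real points near~$1$, and one partial-fraction identity extrapolates it to~$0$. The resulting bound is slightly stronger, and in the absence of SPAM it reduces to that of Flammia and O'Donnell~\cite{FO21}.
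\end{abstract}

\section{Introduction}

An $n$-qubit \emph{Pauli channel} corrupts its input with a random tensor product of Pauli operators. The $4^n$ probabilities involved are its \emph{Pauli error rates}, and \emph{Pauli error estimation} asks for all of them to additive precision~$\eps$. Rates below $\eps$ may be reported as zero, so the answer is a list of only $O(1/\eps)$ entries.

In the laboratory one would like to produce this list using single-qubit preparations and measurements, which are themselves noisy. O'Donnell and Sharma~\cite{OS25} proved that this can be done with a subexponential number of experiments. The purpose of this paper is to give an elementary proof of their theorem.

\subsection{Our result}\label{sec:result}

The model is that of~\cite{OS25}.

\paragraph{Setup: the channel.} There is an unknown distribution $\pi$ on $\{0,1,2,3\}^n$. Each use of the channel draws a fresh $\bC\sim\pi$ and applies the Pauli operator $\sigma_{\bC_1}\otimes\cdots\otimes\sigma_{\bC_n}$.\footnote{Random variables are set in \textbf{boldface}.}

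\paragraph{Setup: SPAM.} Let $\mathcal{D}_p(\rho)=p\rho+(1-p)\frac12 I$ be the one-qubit depolarizing channel. Every qubit undergoes $\mathcal{D}_{\rprep}$ just after it is prepared and $\mathcal{D}_{\rmeas}$ just before it is measured. The learner knows both retention parameters.

\begin{theorem}\label{thm:main}
Write $r=\rprep\cdot\rmeas=1-\delta$, and assume $r>0$. For any $0<\eps,\beta\le 1/2$ there is an algorithm that behaves as follows:
\begin{itemize}
\item It sends
\[
m=O\Bigl(\frac{1}{\eps^2}\log\frac{n}{\eps\beta}\Bigr)\cdot
\exp\Bigl(O\bigl((\delta n/r^2)^{1/3}\ln^{2/3}(1/\eps)\bigr)\Bigr)
\]
product states through the channel, with the qubits drawn independently and uniformly from $\{\ket{0},\ket{i},\ket{+}\}$.
\item It measures every qubit separately, in whichever of the bases $\{\ket0,\ket1\}$, $\{\ket{i},\ket{-i}\}$, $\{\ket+,\ket-\}$ it was prepared in.
\item Using $O(mn^2/\eps)$ arithmetic operations, it lists the nonzero entries of an estimate $\tilde\pi$. Except with probability at most $\beta$, we have $\|\tilde\pi-\pi\|_\infty\le\eps$.
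\end{itemize}
All implied constants are absolute.
\end{theorem}

This contains both cases of \cite[Theorem~1.1]{OS25}. That theorem assumes $\delta\le0.99$, so $1/r^2=O(1)$ and $m\le\poly(n/\eps)\cdot\exp(O((\delta n)^{1/3}\ln^{2/3}(1/\eps)))$. If moreover $\delta$ is below their threshold $\delta_c=\Theta(\ln(1/\eps)/n)$, then the exponent is $O(\ln(1/\eps))$ and $m\le\poly(n/\eps)$.

\paragraph{Algorithm overview.} There are three stages, and only the second departs from earlier work.

\emph{Stage 1: Data collection.} The learner records $m$ random probes of the channel (Definition~\ref{def:probe}).

\emph{Stage 2: Individual Recovery.} To estimate the probability that $\bC$ begins with a given string~$B$, she evaluates an explicit statistic $\bZ_B$ on each probe (Section~\ref{sec:finish}) and takes a median of means.

\emph{Stage 3: Branch-and-prune.} She finds the likely strings by growing them one symbol at a time (Proposition~\ref{prop:prune}).

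\subsection{The connection with extrapolation, and the price of SPAM}

Here is the idea, for $\delta\le 0.99$. Let $\bk$ be the Hamming distance between $\bC$ and a target string $B$, and let $Q(z)=\E[z^{\bk}]$. The number we want is $\pi(B)=Q(0)$. For $0\le t\le1$, a product over the qubits gives an unbiased estimator of $Q(1-t)$. This product can be as large as $\exp(\Theta(\delta nt))$, but its \emph{second moment} is only $\exp(O(\delta nt^2))$. Thus $Q$ is expensive to estimate at $0$, and much cheaper on a short real interval $[1-\gamma,1]$.

We therefore extrapolate. A suitable linear combination of the values of $Q$ at $d$ equally spaced points of that interval is within $e^{-\gamma d/2}$ of $Q(0)$, and its weights have total size at most $8^d$. Precision~$\eps$ calls for $\gamma\approx\ln(1/\eps)/d$, so the cost is
\[
\exp\Bigl(O\Bigl(d+\frac{\delta n\ln^2(1/\eps)}{d^2}\Bigr)\Bigr).
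\]
Balancing the two terms gives the exponent in Theorem~\ref{thm:main}.

\subsection{Prior work, and our simplifications}

Flammia and Wallman~\cite{FW20} handled a more general kind of SPAM, using roughly $2^n$ measurements. Flammia and O'Donnell~\cite{FO21} solved the SPAM-free problem with $O(\eps^{-2}\log(n/\eps))$ experiments by relating it to \emph{Population Recovery}~\cite{DRWY12,WY16}, the problem of learning a distribution on strings from noisy samples. We use their probes and their version of the branch-and-prune method of~\cite{DRWY12}. Our product estimator is a one-parameter deformation of theirs.

For Population Recovery under bit flips, the optimal exponent $n^{1/3}\ln^{2/3}(1/\eps)$ was found by Polyanskiy, Suresh and Wu~\cite{PSW17} and by De, O'Donnell and Servedio~\cite{DOS17}. Both papers obtain their estimator from a linear program, and both analyze it with the Borwein--Erd\'elyi lower bound for polynomials on short arcs of the unit circle~\cite{BE97}. The proof in~\cite{OS25} follows this route. It computes the transition matrix of a combined classical channel, invokes the linear program of~\cite{DOS17}, and uses a M\"obius change of variable to reach an extremal problem on a shifted circle. Most of the work then goes into extending~\cite{BE97} to that circle, by means of the three-line theorem and the maximum modulus principle.

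Shorter proofs of arc inequalities of this type are known from trace reconstruction. Nazarov and Peres~\cite[Lemma~3.1]{NP16} give one that loses a logarithm in the exponent, and De, O'Donnell and Servedio~\cite[Section~5.1]{DOS16} give one on a shifted circle using Mahler measure. Such arguments address only the last step of the route above. Our proof has no transition matrix, no linear program and no extremal problem. Complex numbers enter the analysis once, to say that a Fourier coefficient of a function is at most its maximum modulus.

The extrapolation device is classical. Recovering an analytic function from finitely many values, with an error governed by a Blaschke product, is treated by Walsh~\cite{Wal35} and Osipenko~\cite{Osi76}, and Lemma~\ref{lem:extrap}(a) is an instance. The lemma as a whole is a constructive counterpart of the lower bounds on real intervals due to Borwein, Erd\'elyi and K\'os~\cite{BEK99}; a bound of that kind is applied to trace reconstruction in~\cite{CDLSS20}. Our contribution is the observation that second moments let the SPAM problem be solved on the real axis, where equally spaced points already give the right exponent. Apart from the inequalities of Chebyshev and Hoeffding, everything we need is proved below.

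\section{Preliminaries}

\subsection{Quantum preliminaries}

Let $\sigma_0,\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices $I,X,Y,Z$. For $a=1,2,3$, the density matrix $\frac12(I+\sigma_a)$ represents $\ket+,\ket i,\ket0$ respectively. Put $s(a,b)=1$ if $\sigma_a$ and $\sigma_b$ commute and $s(a,b)=-1$ otherwise, so that $\sigma_b\sigma_a\sigma_b^\dagger=s(a,b)\sigma_a$.

\begin{fact}\label{fact:signs}
For $b,c\in\{0,1,2,3\}$, the average $\frac13\sum_{a=1}^3s(a,b)s(a,c)$ is $1$ if $b=c$ and $-\frac13$ if $b\ne c$.
\end{fact}
\begin{proof}
The four vectors $(s(a,b))_{a=1}^3$ are $(1,1,1)$, $(1,-1,-1)$, $(-1,1,-1)$ and $(-1,-1,1)$.
\end{proof}

\subsection{Recapping \texorpdfstring{\cite{FO21}}{[FO21]}}

\begin{definition}\label{def:probe}
In a \emph{probe}, the learner draws $\bA\in\{1,2,3\}^n$ uniformly, prepares each qubit $j$ in the state $\frac12(I+\sigma_{\bA_j})$, uses the channel, and measures $\sigma_{\bA_j}$ on qubit $j$. These operations are subject to SPAM. She records $\bA$ and the outcomes $\bR\in\{\pm1\}^n$.
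\end{definition}

A \emph{prefix} is a string $B\in\{0,1,2,3\}^\ell$ with $0\le\ell\le n$, and $\pi(B)$ denotes the probability that $\bC$ begins with $B$. Estimating one such number is called \emph{Individual Recovery}. The standard reduction to this task (see \cite[Section~4.2]{FO21}) needs only a second-moment bound, as we now check.

\begin{proposition}\label{prop:prune}
Let $M\ge1$. Suppose that for every prefix $B$ we have a real function $\bZ_B$ of a single probe's record with
\[
\bigl|\E[\bZ_B]-\pi(B)\bigr|\le\eps/6
\qquad\text{and}\qquad
\E[\bZ_B^2]\le M.
\]
Then $m=O(M\eps^{-2}\log\frac{n}{\eps\beta})$ probes suffice to learn $\pi$ to $\ell_\infty$-precision $\eps$, except with probability at most~$\beta$. The algorithm evaluates $\bZ_B$ on these probes for at most $12n/\eps$ prefixes~$B$.
\end{proposition}
\begin{proof}
Take $K$ batches of $\lceil144M/\eps^2\rceil$ probes, where $K$ is the least odd integer exceeding $8\ln\frac{12n}{\eps\beta}$. Let $\hat\pi(B)$ be the median of the $K$ batch averages of $\bZ_B$. By Chebyshev's inequality, each average is within $\eps/6$ of $\E[\bZ_B]$ with probability at least $3/4$. Hence, by Hoeffding's inequality, each fixed $B$ satisfies
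\begin{equation}\label{eq:good}
|\hat\pi(B)-\pi(B)|\le\eps/3
\end{equation}
except with probability at most $e^{-K/8}\le\frac{\eps\beta}{12n}$.

Start with a list containing only the empty prefix. In each of $n$ rounds, replace every listed prefix by its four one-symbol extensions, keep those with $\hat\pi(B)\ge2\eps/3$, and abort if more than $3/\eps$ are kept. Output $\tilde\pi=\hat\pi$ on the final list and $\tilde\pi=0$ elsewhere.

Call $B$ \emph{heavy} if $\pi(B)\ge\eps/3$. There are at most $3/\eps$ heavy prefixes of each length, so their one-symbol extensions form a nonrandom set of size at most $12n/\eps$. With probability at least $1-\beta$, \eqref{eq:good} holds throughout this set. In that event, induction on the rounds shows that every kept prefix is heavy and every discarded one has $\pi(B)<\eps$. So the algorithm does not abort, and its listed values are accurate to within $\eps/3$. Any unlisted string has a discarded prefix, and hence has probability less than~$\eps$.
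\end{proof}

\section{Modeling SPAM}\label{sec:spam}

SPAM enters our proof through a single number,
\begin{equation}\label{eq:v}
v=\frac{9}{16}\cdot\frac{1-r^2}{r^2}\le\frac{9\delta}{8r^2}.
\end{equation}
From now on, fix a prefix $B$ of length $\ell$. For $1\le j\le\ell$, the learner computes from a probe
\[
\bS_j=s(\bA_j,B_j)\,\bR_j\in\{\pm1\}
\qquad\text{and}\qquad
\bY_j=\frac34\Bigl(1-\frac{\bS_j}{r}\Bigr).
\]
The next lemma says that $\bY_j$ is an unbiased estimate of whether $\bC_j\ne B_j$, and that SPAM adds $v$ to its variance.

\begin{lemma}\label{lem:qubit}
Condition on $\bC=C$, and let $\Delta_j=\mathbf{1}[C_j\ne B_j]$. Then $\bY_1,\dots,\bY_\ell$ are independent, and $\bY_j$ has mean $\Delta_j$ and variance $v+\Delta_j/2$.
\end{lemma}
\begin{proof}
Given $C$, the probe treats the qubits independently. If $\bA_j=a$, then the preparation noise, the channel and the measurement noise turn qubit $j$ into $\frac12(I+r\,s(a,C_j)\sigma_a)$, so $\bR_j$ has mean $r\,s(a,C_j)$. Averaging over $a$ with Fact~\ref{fact:signs} gives $\E[\bS_j]=r$ if $\Delta_j=0$ and $\E[\bS_j]=-r/3$ if $\Delta_j=1$. Thus $\E[\bY_j]=\Delta_j$. Finally, $\Var[\bY_j]=\frac{9}{16r^2}(1-\E[\bS_j]^2)$, which is $v$ in the first case and $v+\frac12$ in the second.
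\end{proof}

\section{Individual Recovery through a generating function}

Let $\bk$ be the number of positions $j\le\ell$ with $\bC_j\ne B_j$, and define
\[
Q(z)=\E[z^{\bk}]
\qquad\text{and}\qquad
\bW(t)=\prod_{j=1}^\ell(1-t\bY_j).
\]
The constant term of the polynomial $Q$ is $Q(0)=\Pr[\bk=0]=\pi(B)$.

\begin{proposition}\label{prop:moments}
For $0\le t\le1$ we have $\E[\bW(t)]=Q(1-t)$ and $\E[\bW(t)^2]\le e^{vnt^2}$.
\end{proposition}
\begin{proof}
Condition on $\bC=C$. By Lemma~\ref{lem:qubit} the factors of $\bW(t)$ are independent. The $j$th has mean $1-t\Delta_j$ and second moment
\[
(1-t\Delta_j)^2+t^2\Delta_j/2+vt^2\le(1-t\Delta_j)+t\Delta_j+vt^2\le e^{vt^2}.
\]
Multiply over $j$ and average over $C$.
\end{proof}

When $r=1$ we have $v=0$, and $\bW(1)$ is exactly the estimator of \cite[Theorem~22]{FO21}.

\section{Extrapolating to \texorpdfstring{$Q(0)$}{Q(0)}}

It remains to estimate $Q(0)$ when $vn$ is large, in which case only small values of $t$ are affordable.

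\subsection{Statement of the main bound}

\begin{theorem}\label{thm:individual}
Let $L=\lceil\ln(6/\eps)\rceil$ and $D=(vn)^{1/3}L^{2/3}$. There is an explicit linear combination $\bZ_B$ of at most $D+1$ of the statistics $\bW(t)$ such that
\[
\bigl|\E[\bZ_B]-\pi(B)\bigr|\le\eps/6
\qquad\text{and}\qquad
\E[\bZ_B^2]\le64e^{9D}.
\]
\end{theorem}

\subsection{The key lemma}

\begin{lemma}\label{lem:extrap}
Let $d\ge1$ be an integer and let $0<\gamma<1$. For $1\le i\le d$, put
\begin{equation}\label{eq:weights}
t_i=\frac{i\gamma}{d},\qquad x_i=1-t_i,\qquad
w_i=(1-x_i^2)\prod_{j\ne i}\frac{x_j(1-x_ix_j)}{x_j-x_i}.
\end{equation}
Then:
\begin{itemize}
\item[\textup{(a)}] $\bigl|\mathbf{1}[k=0]-\sum_{i=1}^d w_ix_i^k\bigr|\le e^{-\gamma d/2}$ for every integer $k\ge0$;
\item[\textup{(b)}] $\sum_{i=1}^d|w_i|\le8^d$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Consider the rational function (a rescaled Blaschke product)
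\[
F(z)=\prod_{j=1}^d\frac{x_j(x_j-z)}{1-x_jz}.
\]
It tends to $1$ as $z\to\infty$, its poles $1/x_i$ are simple, and $(1-x_iz)F(z)$ takes the value $-w_i$ at $z=1/x_i$. Expanding in partial fractions and then in geometric series gives
\[
F(z)=1-\sum_{i=1}^d\frac{w_i}{1-x_iz}
=\sum_{k\ge0}\Bigl(\mathbf{1}[k=0]-\sum_{i=1}^dw_ix_i^k\Bigr)z^k,
\]
uniformly for $|z|\le1$. The $k$th coefficient is therefore the average of $F(z)z^{-k}$ over the unit circle. On that circle $|x_j-z|=|1-x_jz|$, so
\[
|F(z)|=\prod_{j=1}^dx_j\le e^{-(t_1+\dots+t_d)}\le e^{-\gamma d/2}.
\]

(b) We have $0<x_j<1$, $\;0<1-x_ix_j\le t_i+t_j$ and $|x_j-x_i|=|t_i-t_j|$. Hence
\[
|w_i|\le2t_i\prod_{j\ne i}\frac{i+j}{|i-j|}
=t_i\,\frac{(d+i)!}{i!\,i!\,(d-i)!}
=t_i\binom{d+i}{i}\binom di\le4^d\binom di .
\]
Now sum over $i$.
\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:main}}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:individual}]
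Note that $vn=D^3/L^2$.

\medskip\noindent\textbf{Case 1: $D\le2L$.} No extrapolation is needed. Take $\bZ_B=\bW(1)$. By Proposition~\ref{prop:moments}, its mean is $Q(0)=\pi(B)$ and its second moment is at most $e^{vn}\le e^{4D}$.

\medskip\noindent\textbf{Case 2: $D>2L$.} Apply Lemma~\ref{lem:extrap} with $d=\lceil D\rceil$ and $\gamma=2L/d<1$, and take
\[
\bZ_B=\sum_{i=1}^dw_i\,\bW(t_i).
\]
By Proposition~\ref{prop:moments} and part~(a),
\[
\bigl|\pi(B)-\E[\bZ_B]\bigr|
=\Bigl|\E\Bigl[\mathbf{1}[\bk=0]-\sum_{i=1}^dw_ix_i^{\bk}\Bigr]\Bigr|\le e^{-L}\le\eps/6.
\]
Next, $vnt_i^2\le vn\gamma^2=4D^3/d^2\le4D$. So the triangle inequality for the $2$-norm, Proposition~\ref{prop:moments} and part~(b) give
\[
\E[\bZ_B^2]\le\Bigl(\sum_{i=1}^d|w_i|\Bigr)^2\max_i\E[\bW(t_i)^2]
\le64^{D+1}e^{4D}\le64e^{9D}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the statistics of Theorem~\ref{thm:individual} in Proposition~\ref{prop:prune}, with $M=64e^{9D}$. Probes involve only the stated preparations and measurements. By~\eqref{eq:v} and $\eps\le1/2$ we have $D=O((\delta n/r^2)^{1/3}\ln^{2/3}(1/\eps))$, which gives the claimed value of $m$.

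As for the running time, $\bZ_B$ depends only on $\ell$ and on the number of $j\le\ell$ with $\bS_j=-1$. The weights~\eqref{eq:weights} and a table of these $O(n^2)$ values take $O(d^2+dn^2)=O(mn^2)$ operations to compute (read $d=1$ in Case~1). After that, each of the at most $12n/\eps$ prefixes examined costs $O(mn)$ operations. For rational $r$ the estimates can be computed exactly, as rationals whose length is polynomial in $n$, $\log m$ and the length of $r$.
\end{proof}

\begin{remark}
The analysis never uses symmetry among the qubits. If qubit $j$ has its own known retention parameter $r_j>0$, use $r_j$ in the definition of $\bY_j$ and replace $vn$ by $\frac9{16}\sum_j(r_j^{-2}-1)$ throughout. The same proof applies. One then evaluates $\bZ_B$ directly instead of from a table, which multiplies the running time by $O(d)$.
\end{remark}

\end{document}
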